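\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mcL}{\mathcal{L}}
\newcommand{\ddiam}{\overline{\eta}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Hilbert Coreset Guarantees via the Altitude of a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian coresets lower the cost of posterior inference by replacing a dataset
with a small weighted subset. Campbell and Broderick construct such subsets with
the Frank--Wolfe algorithm, and prove a single error bound that exhibits both a
$1/\sqrt{M}$ rate and geometric decay in the coreset size $M$. Their proof passes
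through a nonlinear logistic recursion and a separate analysis of the line search.
This work obtains the same theorem, with identical constants, from the formula for
the altitude of a triangle. Estimating the numerator and denominator of that formula
together merges two classical arguments for von Neumann's algorithm into a linear
recursion for the inverse squared error, and unrolling the recursion gives the bound.
A short additional argument improves the $1/\sqrt{M}$ guarantee by a factor of
$\sqrt{2}$, which is optimal.
\end{abstract}

\maketitle

\section{Introduction}
Standard algorithms for Bayesian inference evaluate the log-likelihood many times,
and each evaluation requires a pass over the data. A \emph{Bayesian coreset}
\citep{Huggins16} avoids this expense by approximating the log-likelihood with a
weighted sum of a few of its terms. Its usefulness depends on how quickly the
approximation error falls as terms are added.

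\citet{CB19} answer this question when error is measured in a Hilbert norm. Their
main result (Theorem 4.4 there) concerns a construction based on the Frank--Wolfe
algorithm \citep{Frank56}. It gives one explicit bound that is at most of order
$1/\sqrt{M}$ for every coreset size $M$ and decays geometrically as $M$ grows.
The bound has since been applied to random feature compression \citep{Agrawal19}
and to risk bounds in learning \citep{Douglas21}. Its proof computes the decrease in
the objective, bounds it by a technique of \citet{Guelat86}, rescales the result into
a logistic recursion $z_{t+1}\leq\alpha z_t(1-z_t)$, and verifies a proposed bound on
that recursion by induction. Two further arguments by contradiction keep the step
size in $[0,1]$.

Each of the two rates has a longer history. The iteration is essentially
von Neumann's algorithm for linear feasibility, and also that of \citet{Gilbert66};
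see \citet{Pena16} for these connections. \citet{Dantzig92} obtained the $1/\sqrt{M}$
rate by showing that the inverse squared error grows by a constant at each step.
\citet{Epelman00} and \citet{Beck04} obtained the geometric rate by showing that the
error contracts when the target is an interior point. Both rates also follow from
general Frank--Wolfe theory \citep{Combettes23}. However, these analyses treat the two
rates separately, and choosing the better of the two does not recover the combined bound.

In this work, we show that the combined bound takes no more effort than either rate
alone. The error after a step is the altitude of an obtuse triangle, which is twice
its area divided by its base. A small area gives the geometric rate, a long base
gives the $1/\sqrt{M}$ rate, and keeping both estimates gives the theorem. The
triangle and the individual estimates come from the work just cited; our contribution
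is their combination, which removes the logistic recursion and settles feasibility
of the step along the way. We also find the optimal constant in the $1/\sqrt{M}$
bound. The importance sampling and random projection results of \citet{CB19} are
independent of their Frank--Wolfe theorem and are not considered here.
Appendix~\ref{sec:proofs} contains the proofs, which use none of the cited results.

\section{Background}\label{sec:background}
Let $\mcL_1,\dots,\mcL_N$ be nonzero vectors in a real Hilbert space, representing
the log-likelihoods of $N$ observations. Write $\mcL:=\sum_n\mcL_n$, and
$\mcL(w):=\sum_n w_n\mcL_n$ for $w\in\mathbb{R}^N$. We seek $w\geq0$ with at most $M$
nonzero entries for which $\|\mcL(w)-\mcL\|$ is small. The scale and alignment of the
vectors are described by
\begin{equation}
\sigma_n:=\|\mcL_n\|,\quad
\sigma:=\sum_n\sigma_n,\quad
\eta:=\sqrt{1-\frac{\|\mcL\|^2}{\sigma^2}},\quad
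\ddiam:=\max_{n,m}\left\|\frac{\mcL_n}{\sigma_n}-\frac{\mcL_m}{\sigma_m}\right\|.
\end{equation}

Let $v_n:=\sigma\mcL_n/\sigma_n$, and let $1_n$ be the $n$th coordinate vector of
$\mathbb{R}^N$. The construction of \citet[Algorithm 2]{CB19} starts from
\begin{equation}\label{eq:init}
f\in\argmax_n\ip{\mcL}{v_n},\qquad w_0=\frac{\sigma}{\sigma_f}1_f,
\end{equation}
and for $t=0,\dots,M-2$ performs the update
\begin{equation}\label{eq:step}
\begin{gathered}
f\in\argmax_n\ip{\mcL-\mcL(w_t)}{v_n},\qquad
\gamma=\frac{\ip{v_f-\mcL(w_t)}{\mcL-\mcL(w_t)}}{\|v_f-\mcL(w_t)\|^2},\\
w_{t+1}=(1-\gamma)w_t+\gamma\frac{\sigma}{\sigma_f}1_f.
\end{gathered}
\end{equation}
Its output is $w=w_{M-1}$. Ties are broken arbitrarily, and the weights are left
unchanged once the error is zero. If $\ddiam=0$, every $v_n$ equals $\mcL$ and $w_0$
is exact, so we assume $\ddiam>0$.

The convex hull $P$ of $v_1,\dots,v_N$ has diameter $D:=\sigma\ddiam$. It contains
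$\mcL=\sum_n p_nv_n$, where $p_n:=\sigma_n/\sigma$. Let $r$ be the distance from
$\mcL$ to the relative boundary of $P$, i.e., the radius of the largest ball about
$\mcL$, within the affine hull of $P$, that fits in $P$. The geometric rate is
\begin{equation}
\nu:=\sqrt{1-r^2/D^2}.
\end{equation}
Since $0\leq 2r\leq D$, we have $0<\nu\leq1$.

\section{Line search as the altitude of a triangle}\label{sec:altitude}
The geometry of the construction is easiest to see with the origin placed at $\mcL$.
Define
\begin{equation}
a_n:=v_n-\mcL,\qquad x_t:=\mcL(w_t)-\mcL,\qquad
V:=\operatorname{span}\{a_1,\dots,a_N\}.
\end{equation}
Then $\sum_np_na_n=0$ and $\|a_n\|\leq D$, and the convex hull $P-\mcL$ of the $a_n$
contains the ball of radius $r$ about the origin in $V$. Writing $x=x_t$ and $a=a_f$,
the update \eqref{eq:step} reads
\begin{equation}\label{eq:centered}
f\in\argmin_n\ip{x}{a_n},\qquad
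\gamma=\frac{\ip{x-a}{x}}{\|x-a\|^2},\qquad
x_{t+1}=(1-\gamma)x+\gamma a.
\end{equation}
This value of $\gamma$ makes $x_{t+1}$ orthogonal to $x-a$. In other words, $x_{t+1}$
is the foot of the altitude from $0$ in the triangle with vertices $0$, $x$, and $a$.
Lemma~\ref{lem:triangle} bounds that altitude when the angle at $0$ is right or obtuse.

\begin{lemma}\label{lem:triangle}
Suppose $x\neq0$ and $\ip{x}{a}\leq-\rho\|x\|\|a\|$ for some $\rho\in[0,1)$.
Then $\gamma$ in \eqref{eq:centered} is well defined and lies in $[0,1]$, and
$y:=(1-\gamma)x+\gamma a$ either is zero or satisfies
\begin{equation}\label{eq:triangle}
\frac{1-\rho^2}{\|y\|^2}\geq\frac{1}{\|x\|^2}+\frac{1}{\|a\|^2}.
\end{equation}
\end{lemma}

For a right triangle, \eqref{eq:triangle} holds with equality at $\rho=0$; this is the
inverse Pythagorean theorem. In general, discarding $\rho$ leaves the inequality
behind the rate of \citet{Dantzig92}, and discarding $1/\|a\|^2$ leaves the contraction
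behind the rate of \citet{Epelman00} and \citet{Beck04}.

\section{Coreset guarantees}
\subsection{The combined bound}
Theorem~\ref{thm:main} is the guarantee of \citet[Theorem 4.4]{CB19}. We include in it
their accompanying assertions that the weights are feasible and that $\nu<1$.
The proof applies Lemma~\ref{lem:triangle} with $\rho=r/D$. As in the original, the
initial error is bounded by averaging, and the selected vertex is compared with a
point of the inscribed ball following \citet{Guelat86}.

\begin{theorem}\label{thm:main}
For every $M\geq1$, the output $w$ of \eqref{eq:init}--\eqref{eq:step} is nonnegative,
has at most $M$ nonzero entries, and satisfies $\sum_n\sigma_nw_n=\sigma$ and
\begin{equation}\label{eq:main}
\|\mcL(w)-\mcL\|
\leq\frac{\sigma\eta\ddiam\nu}{\sqrt{\ddiam^2\nu^{-2(M-2)}+\eta^2(M-1)}}
\leq\frac{\sigma\ddiam}{\sqrt{M}}.
\end{equation}
Moreover, $\nu<1$.
\end{theorem}

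Lemma~\ref{lem:triangle} explains the form of this bound. Each step adds at least
$1/D^2$ to the inverse squared error and then multiplies it by at least $\nu^{-2}$.
The first term under the square root comes from the initial value, multiplied $M-1$
times, and the second comes from the $M-1$ additions. The diameter enters only as an
upper bound on $R:=\max_n\|a_n\|$, so when $r<R$ the same proof allows $\sigma\ddiam$
to be replaced by $R$ throughout, including in $\nu$.

\subsection{The optimal constant}
The same triangle yields a sharper form of the outer bound in \eqref{eq:main}.
This result is a supplement, and the proof of Theorem~\ref{thm:main} does not use it.

\begin{proposition}\label{prop:sharp}
For every $M\geq1$, the output $w$ of \eqref{eq:init}--\eqref{eq:step} satisfies
\begin{equation}
\|\mcL(w)-\mcL\|\leq\frac{\sigma\ddiam}{\sqrt{2M}}.
\end{equation}
For no $M$ can $2$ be replaced by a larger constant independent of the data.
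\end{proposition}

\citet[Theorem 1.1]{Adiprasito20} showed by an averaging argument that convex
combinations of $M$ vertices with this accuracy exist. Proposition~\ref{prop:sharp}
shows that the unmodified Frank--Wolfe construction finds one. The example that proves
optimality is the regular simplex, used both in their paper and by \citet{CB18}.

\section{Conclusion}
The Frank--Wolfe guarantee for Hilbert coresets follows from one inequality for obtuse
triangles, which accounts for both rates of convergence and for the feasibility of the
weights. A natural next question is whether a spherical version of that inequality
would similarly shorten the analysis of greedy iterative geodesic ascent \citep{CB18}.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Since $\ip{x}{a}\leq0$, we have $\|x-a\|^2\geq\|x\|^2+\|a\|^2>0$, and both
\[
\gamma=\frac{\|x\|^2-\ip{x}{a}}{\|x-a\|^2}
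\qquad\text{and}\qquad
1-\gamma=\frac{\|a\|^2-\ip{x}{a}}{\|x-a\|^2}
\]
are nonnegative. The altitude $\|y\|$ is twice the area of the triangle divided by its
base, so
\[
\|y\|^2=\frac{\|x\|^2\|a\|^2-\ip{x}{a}^2}{\|x-a\|^2}
\leq\frac{(1-\rho^2)\|x\|^2\|a\|^2}{\|x\|^2+\|a\|^2}.
\]
If $y\neq0$, this forces $a\neq0$, and taking reciprocals gives \eqref{eq:triangle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initialization \eqref{eq:init} selects the smallest of the numbers
$\|a_n\|^2=\sigma^2-2\ip{\mcL}{v_n}+\|\mcL\|^2$. Their mean under $p$ is
$\sigma^2-\|\mcL\|^2=\sigma^2\eta^2$. They are at most $D^2$ and not all zero, so
\begin{equation}\label{eq:start}
\|x_0\|\leq\sigma\eta,\qquad 0<\sigma\eta\leq D.
\end{equation}

Every $x_t$ lies in $V$ by \eqref{eq:centered}. If $x_t\neq0$, the selected vector $a$
minimizes $\ip{x_t}{\cdot}$ over $P-\mcL$, which contains $-rx_t/\|x_t\|$.
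Since $\|a\|\leq D$,
\begin{equation}\label{eq:obtuse}
\ip{x_t}{a}\leq-r\|x_t\|\leq-\frac{r}{D}\|x_t\|\|a\|.
\end{equation}
Thus Lemma~\ref{lem:triangle} applies with $\rho=r/D$. Every step size lies in $[0,1]$,
so $w$ is a convex combination of at most $M$ of the vectors
$\frac{\sigma}{\sigma_n}1_n$, which proves the claims about its entries.
Further, for as long as the error is nonzero,
\[
\frac{1}{\|x_{t+1}\|^2}\geq\frac{1}{\nu^2}\left(\frac{1}{\|x_t\|^2}+\frac{1}{D^2}\right).
\]
Unrolling this recursion, and then using \eqref{eq:start} and $\nu\leq1$, gives
\[
\frac{1}{\|x_t\|^2}
\geq\frac{\nu^{-2t}}{\|x_0\|^2}+\sum_{k=1}^{t}\frac{\nu^{-2k}}{D^2}
\geq\frac{\nu^{-2t}}{\sigma^2\eta^2}+\frac{t}{\nu^2D^2}
\geq\frac{t+1}{D^2}.
\]
At $t=M-1$, the last two expressions are exactly the inverse squares of the two bounds
in \eqref{eq:main}. The final inequality does not involve the iterates, so
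\eqref{eq:main} also holds if the error reaches zero.

Finally, we check that $r>0$, i.e., $\nu<1$. The set $P-\mcL$ contains each $a_n$, and
also its negative multiple
\[
-\frac{p_n}{1-p_n}a_n=\sum_{m\neq n}\frac{p_m}{1-p_n}a_m,
\]
where $0<p_n<1$ because $\ddiam>0$ requires $N\geq2$. Since $P-\mcL$ is convex and the
$a_n$ include a basis of $V$, it contains a neighborhood of $0$ in $V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For any probability vector $q\in\mathbb{R}^N$,
\begin{equation}\label{eq:variance}
\begin{aligned}
\sum_nq_n\|a_n\|^2-\Big\|\sum_nq_na_n\Big\|^2
&=\frac12\sum_{n\neq m}q_nq_m\|a_n-a_m\|^2\\
&\leq\frac{D^2}{2}\Big(1-\sum_nq_n^2\Big).
\end{aligned}
\end{equation}
Taking $q=p$ gives $\sigma^2\eta^2\leq D^2/2$, which with \eqref{eq:start} settles the
case $M=1$.

Now let $M\geq2$, and assume the output error is nonzero. The numbers
$q_{tn}:=p_nw_{tn}$ form a probability vector with $x_t=\sum_nq_{tn}a_n$. We claim that
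\[
S_t:=\sum_nq_{tn}\|a_n\|^2\geq(t+1)\|x_t\|^2.
\]
Equality holds at $t=0$. Since $x_{t+1}$ is orthogonal to $x_t-a$, and
$\ip{x_t}{a}\leq0$ by \eqref{eq:obtuse},
\[
\|x_{t+1}\|^2=\ip{x_{t+1}}{x_t}\leq(1-\gamma)\|x_t\|^2,
\qquad
\|x_{t+1}\|^2=\ip{x_{t+1}}{a}\leq\gamma\|a\|^2.
\]
The claim at $t$ therefore implies
$S_{t+1}=(1-\gamma)S_t+\gamma\|a\|^2\geq(t+2)\|x_{t+1}\|^2$, completing the induction.
At $t=M-1$, at most $M$ of the $q_{tn}$ are nonzero, so $\sum_nq_{tn}^2\geq1/M$ by the
Cauchy--Schwarz inequality. Hence \eqref{eq:variance} gives
\[
(M-1)\|x_{M-1}\|^2\leq S_{M-1}-\|x_{M-1}\|^2\leq\frac{D^2}{2}\cdot\frac{M-1}{M},
\]
which is the stated bound.

For optimality, let the $\mcL_n$ be orthonormal with $N>M$, so that $\sigma=N$ and
$D^2=2N^2$. Any $w$ with $\sum_nw_n=N$ and at most $M$ nonzero entries has
\[
\|\mcL(w)-\mcL\|^2=\sum_nw_n^2-N\geq\frac{N^2}{M}-N
=\frac{D^2}{2M}\left(1-\frac{M}{N}\right).
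\]
Letting $N\to\infty$ finishes the proof.
\end{proof}

\end{document}
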